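# Multi-level clipping and the minimax regret of non-linear heavy-tailed bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the non-linear bandit problem of Dorn et al., each loss is a random convex function on $\mathbb R^n$ whose values and Lipschitz constant have only a finite moment of order $p=1+\alpha$, $\alpha\in(0,1]$. Their clipping algorithm reaches average regret $\varepsilon$ in $O(n^q\varepsilon^{-2q})$ rounds, where $q=p/\alpha$. The power of the dimension therefore grows without bound as the tails get heavier.

We show that $O(n^2\varepsilon^{-q-2})$ rounds suffice under the same assumptions. We then determine the minimax complexity when the losses can be queried in a neighbourhood of constant radius. Up to logarithmic factors it equals
$$n^2\varepsilon^{-q}\min\{\varepsilon^{-p},\ n^{\alpha}\varepsilon^{\alpha-1},\ n\}.$$
The upper bound clips the observed value at several levels and gives each level its own exploration radius. The lower bound uses convex losses whose dependence on a hidden direction cancels everywhere except in the far tail of the observation.

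## 1 Introduction

### 1.1 Heavy-tailed bandits

Throughout, $p=1+\alpha\in(1,2]$ and $q=p/\alpha\ge2$ are conjugate exponents. Bandits whose losses have only a $p$-th moment were analysed in [2]. With $n$ arms the minimax regret has order $n^{1/q}T^{1/p}$, and forecasters based on the Tsallis entropy attain it [1, 3, 4].

On a continuous action set, the bias caused by clipping can be amplified by the dimension. For linear bandits with general heavy-tailed noise, the guarantee of [5] corresponds to about $n^{1+q/2}\varepsilon^{-q}$ rounds for average regret $\varepsilon$.

### 1.2 Algorithms for convex bandits with light tails

One-point gradient descent has regret $O(\sqrt n\,T^{3/4})$ [6]. Regret $\mathrm{poly}(n)\sqrt T$, up to logarithms, was obtained with kernels [7], with the information ratio [8] and, for a fixed loss, with Gaussian second-order surrogates [9]. The adversarial bound has recently been reduced to order $n^{3/2}\sqrt T$ [10].

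Rajaraman and Han [11] prove lower bounds of order $\sqrt n\,T^{3/4}$ for $n^2\le T\le n^{10/3}$ and $n^{4/3}\sqrt T$ afterwards. A high-probability lower bound of order $n^{3/2}\sqrt T/\log n$, built on the hidden-minimizer construction of [12], is reported in [13, Section 2.3].

### 1.3 Algorithms for convex problems with heavy tails

For a fixed objective and two-point feedback, $(\sqrt n/\varepsilon)^q$ queries suffice [14]. The power $\varepsilon^{-q}$ is obtained for one-point stochastic optimization in [15].

The closest work is that of Dorn, Kornilov, Kutuzov, Nazin, Gorbunov and Gasnikov [1], who treat cumulative regret against changing losses. Their main theorem for this problem [1, Theorem 2] clips a one-point gradient estimate. It needs $O((n/\varepsilon^2)^q)$ rounds for Lipschitz losses and $O((n/\varepsilon^{3/2})^q)$ rounds for smooth ones.

### 1.4 Our contributions and related works

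The model of [1] makes every *realization* of the loss convex, whereas the analysis there uses only convexity of the mean. We use the full assumption to prevent the clipping bias from being amplified.

- Theorem 1 improves [1, Theorem 2] with the same assumptions, norms and query radius, in both the Lipschitz and the smooth case. The power of $n$ drops from $q$ to $2$.
- Theorem 2 is our main result. It gives the minimax regret for Lipschitz losses, up to logarithms, for every $n$, $T$ and $\alpha$. For $\alpha<1$ there are three non-trivial regimes.

| Result | Range | Rounds | Case $\alpha=1/3$ |
|---|---|---|---|
| [1, Theorem 2] | all $\varepsilon$ | $n^q\varepsilon^{-2q}$ | $n^4\varepsilon^{-8}$ |
| Theorem 1 | all $\varepsilon$ | $n^2\varepsilon^{-q-2}$ | $n^2\varepsilon^{-6}$ |
| Theorem 2 (tight) | $\varepsilon\ge n^{-1/2}$ | $n^2\varepsilon^{-q-p}$ | $n^2\varepsilon^{-16/3}$ |
| Theorem 2 (tight) | $n^{-1}\le\varepsilon\le n^{-1/2}$ | $n^{2+\alpha}\varepsilon^{-q-1+\alpha}$ | $n^{7/3}\varepsilon^{-14/3}$ |
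| Theorem 2 (tight) | $\varepsilon\le n^{-1}$ | $n^3\varepsilon^{-q}$ | $n^3\varepsilon^{-4}$ |

*Table 1. Rounds needed for average regret $\varepsilon$ with Lipschitz losses in the Euclidean setup. Scale parameters equal one and logarithms are omitted.*

Theorem 2 lets the learner query farther from the feasible set than the algorithm of [1] does, and its lower bound uses an adaptive adversary. Its algorithm for $\varepsilon<n^{-1/2}$ takes time exponential in $n$; our other two algorithms are plain mirror descent. We do not claim optimality for smooth losses. At $\alpha=1$ the rates reduce to the light-tailed ones of Section 1.2, and our contribution is the range $\alpha<1$.

Several tools are borrowed. Algorithm 3 follows the kernel scheme of [7], with a Gaussian surrogate and a Hessian comparison in the spirit of [9] and of Wang's Harnack inequality [19]. It also uses outlier removal [17] and a Catoni-type truncation [18]. In the lower bound, hiding the minimizer behind a function that looks radial follows [11, 12, 16]. The step that keeps the posterior spread out is modelled on density-restoring partitions [20].

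### 1.5 Paper organization

Section 2 states the problem. Section 3 treats clipping at one level. Section 4 presents multi-level clipping and the main theorem, whose proof is completed in Section 5.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\mathcal S_\rho=\mathcal S+\rho\mathbb B$. The vectors $\mathbf e$ and $\mathbf b$ are uniform on the unit sphere and on $\mathbb B$. We put $\|v\|_A^2=v^\top Av$ and $\mathrm{clip}(v,\lambda)=\max\{-\lambda,\min\{v,\lambda\}\}$. The constants $C,c>0$ and those in $O(\cdot)$ depend only on $\alpha$ and may change from line to line.

### 2.2 Non-linear heavy-tailed bandit problem

Let $\mathcal S\subset\mathbb R^n$ be compact and convex, and let $\rho>0$. In round $t$ the adversary, knowing the past queries and observations, chooses a function $\delta_t$ and the law of a random function $l_t(\cdot,\xi)$ on $\mathcal S_\rho$ with mean $l_t(\cdot)$. The learner chooses $z_t\in\mathcal S_\rho$ and observes $o_t=l_t(z_t,\xi_t)+\delta_t(z_t)$ for a fresh $\xi_t$. The regret is
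$$\mathcal R_T=\sum_{t=1}^T l_t(z_t)-\min_{u\in\mathcal S}\sum_{t=1}^Tl_t(u).$$
The assumptions are those of [1], imposed on $\mathcal S_\rho$.

**Assumption 1.** Each $l_t(\cdot,\xi)$ is convex.

**Assumption 2.** $\mathbb E_\xi|l_t(x,\xi)|^p\le B^p$ for every $x$.

**Assumption 3.** Each $l_t(\cdot,\xi)$ is $M(\xi)$-Lipschitz, and $\mathbb E M(\xi)^p\le M^p$.

**Assumption 4.** Each $\nabla l_t(\cdot,\xi)$ is $L(\xi)$-Lipschitz, and $\mathbb E L(\xi)^p\le L^p$.

**Assumption 5.** $|\delta_t|\le\Delta$.

We write $\mathbb E_t$ for expectation given the past and the adversary's choice in round $t$. In statements about one round we omit $t$.

### 2.3 Algorithmic scheme based on mirror descent

For Lipschitz $g$, the divergence theorem (as in [6]) and symmetry give
$$\frac nr\,\mathbb E[g(x+r\mathbf e)\mathbf e]=\mathbb E\nabla g(x+r\mathbf b),\qquad \mathbb E\langle\mathbf e,v\rangle^2=\frac{\|v\|^2}{n}.\tag{1}$$
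By the second identity, changing $g$ by at most $\Delta$ pointwise changes the vector on the left by at most $\sqrt n\Delta/r$ in norm.

Let $\|\cdot\|_\circ\ge\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. Let $\psi$ be $1$-strongly convex for it, with Bregman divergence $B_\psi\le\mathcal D^2/2$ on $\mathcal S\times\mathcal S$. Mirror descent starts anywhere in $\mathcal S$ and sets
$$x_{t+1}=\arg\min_{x\in\mathcal S}\{\mu\langle\hat g_t,x\rangle+B_\psi(x,x_t)\}.$$
If $\mathbb E_t\|\hat g_t\|_*^2\le G^2$ and $\mu=\mathcal D/(G\sqrt T)$, then
$$\mathbb E\max_{u\in\mathcal S}\sum_t\langle\mathbb E_t\hat g_t,x_t-u\rangle\le3\mathcal DG\sqrt T.\tag{2}$$
This is standard [21]. One applies the pathwise bound $\sum_t\langle\hat g_t,x_t-u\rangle\le\frac{\mathcal D^2}{2\mu}+\frac\mu2\sum_t\|\hat g_t\|_*^2$. One applies it again to auxiliary iterates $x_t'$ driven by $\mathbb E_t\hat g_t-\hat g_t$ with step $\mu/2$. The remaining terms $\langle\mathbb E_t\hat g_t-\hat g_t,x_t-x'_t\rangle$ have mean zero.

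## 3 Mirror descent with clipped losses

> **Algorithm 1.** Parameters: $\tau\le\rho$, $\lambda$, $\mu$. In round $t$:
> 1. Query $z_t=x_t+\tau\mathbf e_t$.
> 2. Make a mirror descent step with $\hat g_t=\frac n\tau\,\mathrm{clip}(o_t,\lambda)\,\mathbf e_t$.

**Lemma 1.** Let Assumptions 1, 2 and 5 hold. Put $s_\tau=2M\tau$ under Assumption 3 and $s_\tau=L\tau^2/2$ under Assumption 4. For $x,u\in\mathcal S$, the estimate formed at $x$ satisfies
$$\langle\mathbb E\hat g,u-x\rangle\le l(u)-l(x)+s_\tau+\frac{2B^p}{\lambda^\alpha}+\frac{\sqrt n\Delta}{\tau}\|u-x\|.$$

*Proof.* The last term accounts for $\delta$, so take $\delta=0$. Put $w=x+\tau\mathbf b$. By (1), the mean of $\hat g$ given $\xi$ is $\mathbb E_{\mathbf b}[I\,\nabla l(w,\xi)]$, where $I=\mathbf 1\{|l(w,\xi)|<\lambda\}$. Convexity gives
$$\langle\nabla l(w,\xi),u-x\rangle\le l(u,\xi)-l(x,\xi)+\big[l(x,\xi)-l(w,\xi)+\langle\nabla l(w,\xi),w-x\rangle\big].\tag{3}$$
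The bracket is at most $2M(\xi)\tau$ or $L(\xi)\tau^2/2$, respectively. Multiply by $I$ and take expectations. By the Hölder and Markov inequalities,
$$\mathbb E\big[(1-I)\,|l(u,\xi)-l(x,\xi)|\big]\le2B\,\mathbb P(I=0)^{1/q}\le2B^p\lambda^{-\alpha}.\qquad\square$$

The clipping bias in Lemma 1 contains neither $n$ nor $\tau$.

**Theorem 1.** Let Assumptions 1, 2, 5 and one of Assumptions 3, 4 hold on $\mathcal S_\tau$. Put $a^2=\mathbb E\|\mathbf e\|_*^2$, $\kappa=(na\mathcal D/\tau)^2/T$ and $\lambda=(B+\Delta)\kappa^{-1/p}$. Take the step of (2) with $G^2=(na/\tau)^2\lambda^{2-p}(B+\Delta)^p$. Then Algorithm 1 satisfies
$$\frac1T\mathbb E\mathcal R_T\le b_\tau+\frac{\sqrt n\Delta\mathcal D}\tau+5(B+\Delta)\Big(\frac{na\mathcal D}{\tau}\Big)^{2/q}T^{-1/q},$$
where $b_\tau=3M\tau$ or $b_\tau=L\tau^2$, respectively. For $\Delta=0$, average regret $\varepsilon$ is reached after
$$O\Big(\frac{(na\mathcal DM)^2}{\varepsilon^2}\Big(\frac B\varepsilon\Big)^q\Big)\quad\text{or}\quad O\Big(\frac{(na\mathcal D)^2L}{\varepsilon}\Big(\frac B\varepsilon\Big)^q\Big)\quad\text{rounds.}$$

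*Proof.* Since $\mathrm{clip}(o,\lambda)^2\le\lambda^{2-p}|o|^p$, conditioning on $\mathbf e$ shows that $G$ is admissible in (2). The quantity $\mathbb E_tl_t(z_t)-l_t(x_t)$ is at most $M\tau$ or $L\tau^2/2$. Combine this with Lemma 1, (2) and $\|u-x\|\le\mathcal D$. Both $B^p\lambda^{-\alpha}$ and $\mathcal DG/\sqrt T$ are at most $(B+\Delta)\kappa^{1/q}$. For the last claim choose $\tau$ with $b_\tau=\varepsilon/2$. $\square$

In this notation the complexity in [1] is $(na\mathcal D/\tau)^q(B/\varepsilon)^q$. Theorem 1 replaces the first exponent by $2$.

## 4 Multi-level clipping for non-linear heavy-tailed bandits

### 4.1 Problem statement

From now on Assumptions 1, 2, 3 and 5 hold with $\mathcal S\subset\mathbb B$ and $\rho=B=M=1$. The case $\mathcal S\subset D\mathbb B$, $\rho=D$ reduces to this one by measuring losses in units of $\max\{B,MD\}$. For the analysis, we extend each realization to a convex $M(\xi)$-Lipschitz function on $\mathbb R^n$ by $x\mapsto\inf_{z\in\mathcal S_1}\{l(z,\xi)+M(\xi)\|x-z\|\}$.

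For $\varepsilon\in(0,1/2]$ define
$$\mathcal L=\ln\frac{4n}\varepsilon,\qquad \Lambda=\varepsilon^{-1/\alpha},\qquad\tau=\max\{\varepsilon,n^{-1/2}\},\qquad\sigma=\min\{1,\tau^2/\varepsilon\},$$
$$T_\star(\varepsilon)=n^2\varepsilon^{-q}\sigma^{1-\alpha}\tau^{-2}=n^2\varepsilon^{-q}\min\{\varepsilon^{-p},n^\alpha\varepsilon^{\alpha-1},n\}.$$
Then $\varepsilon\le\tau\le\sigma\le1$. We assume
$$\Delta\le\varepsilon\tau/\sqrt n=\max\{\varepsilon^2/\sqrt n,\ \varepsilon/n\}.\tag{4}$$
Up to logarithms, this is the threshold that Risteski and Li [16] found for minimizing an approximately convex function with polynomially many queries.

### 4.2 Splitting the loss into levels

Let $J=\lfloor\log_2(1/\sigma)\rfloor$. Level $j$ has radius, clipping constant and sampling probability
$$r_j=2^j\sigma,\qquad\lambda_j=\Lambda r_j,\qquad\pi_j=\varepsilon/(4r_j).$$
Note that $1/2<r_J\le1$. With $\zeta(v)=\min\{1,(2-|v|)_+\}$, set
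$$\chi_0(v)=\zeta\Big(\frac v{\lambda_0}\Big),\qquad\chi_j(v)=\zeta\Big(\frac v{\lambda_j}\Big)-\zeta\Big(\frac v{\lambda_{j-1}}\Big)\ \ (1\le j\le J),\qquad\chi_{J+1}(v)=1-\zeta\Big(\frac v{\lambda_J}\Big).$$
These functions are non-negative and sum to one. Let $\varphi_j(v)=\int_0^v\chi_j$. For a centre $m\in\mathcal S$, define
$$g_j(x)=\mathbb E\,\varphi_j(l(x,\xi)),\qquad f_j(x)=\mathbb E\big[\chi_j(l(m,\xi))\,l(x,\xi)\big].$$
The learner can estimate $g_j$, which need not be convex. Near $m$, however, it has almost the same gradient as the convex function $f_j$.

**Lemma 2.**

(a) The functions $f_0,\dots,f_{J+1}$ are convex and sum to $l$. The function $f_0$ is $1$-Lipschitz, and $f_j$ is $(2\varepsilon/r_j)$-Lipschitz for $j\ge1$.

(b) For $j\le J$ and almost every $x$, $\ \|\nabla g_j(x)-\nabla f_j(x)\|\le\varepsilon\,(2\|x-m\|/r_j)^\alpha$.

(c) For $j\le J$ and any query in $\mathcal S_1$, $\ \mathbb E\varphi_j(o)^2\le4\varepsilon^{2-q}r_j^{1-\alpha}$.

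*Proof.* (a) The weights $\chi_j(l(m,\xi))$ lie in $[0,1]$, sum to one and do not depend on $x$. For $j\ge1$ the Lipschitz constant is at most
$$\mathbb E\big[M(\xi)\mathbf 1\{|l(m,\xi)|>\lambda_{j-1}\}\big]\le\lambda_{j-1}^{-\alpha}=\varepsilon r_{j-1}^{-\alpha}\le2\varepsilon/r_j.$$

(b) The difference equals $\mathbb E[(\chi_j(l(x,\xi))-\chi_j(l(m,\xi)))\nabla l(x,\xi)]$, and $\chi_j$ is $(2/\lambda_j)$-Lipschitz. Since $\min\{1,s\}\le s^\alpha$, its norm is at most
$$\mathbb E\Big[M(\xi)\min\Big\{1,\frac{2M(\xi)\|x-m\|}{\lambda_j}\Big\}\Big]\le\Big(\frac{2\|x-m\|}{\lambda_j}\Big)^\alpha .$$

(c) Use $|\varphi_j(o)|\le\min\{|o|,2\lambda_j\}$, $\mathbb E|o|^p\le2^p$ and $\Lambda^{2-p}=\varepsilon^{2-q}$. $\square$

High levels are noisy but have small slope. They can therefore be probed rarely and at a large radius.

### 4.3 Multi-level clipping algorithms

> **Algorithm 2** (for $\varepsilon\ge n^{-1/2}$). Put $G^2=16n^2\varepsilon^{1-q}\sum_{j=0}^Jr_j^{-\alpha}$ and $\mu=2/(G\sqrt T)$. In round $t$:
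> 1. With probability $\pi_j$, $0\le j\le J$, query $x_t+r_j\mathbf e_t$ and set $\hat g_t=\frac{n}{\pi_jr_j}\varphi_j(o_t)\mathbf e_t$.
> 2. With the remaining probability, query $x_t$ and set $\hat g_t=0$.
> 3. Let $x_{t+1}$ be the Euclidean projection of $x_t-\mu\hat g_t$ onto $\mathcal S$.

For smaller $\varepsilon$ we treat level $0$ with a kernel. Call a finitely supported distribution on $\mathcal S$, with mean $m$ and covariance $Q$, *regular* if every point $y$ of its support satisfies
$$\|y-m\|^2_{(Q+\varepsilon^2I/n)^{-1}}\le4n\mathcal L .$$

**Lemma 3** (cf. [17]). Every finitely supported distribution $w$ on $\mathcal S$ becomes regular after conditioning on some set of mass at least $1/2$.

*Proof.* For a set $Y$, let $m_Y$ be the conditional mean and put
$$A_Y=\sum_{y\in Y}w(y)(y-m_Y)(y-m_Y)^\top+\varepsilon^2I/n.$$
Starting from the support, delete one at a time any point with $\|y-m_Y\|^2_{A_Y^{-1}}>4n\mathcal L$. We have $A_{Y\setminus y}\preceq A_Y-w(y)(y-m_Y)(y-m_Y)^\top$, so each deletion lowers $\ln\det A_Y$ by at least $4n\mathcal L\,w(y)$. The total decrease is at most $n\ln(1+n/\varepsilon^2)\le2n\mathcal L$. Hence at most half of the mass is deleted. The final set is regular because $A_Y\preceq Q+\varepsilon^2I/n$, where $Q$ is its conditional covariance. $\square$

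Let $\varepsilon<n^{-1/2}$, so that $\tau=n^{-1/2}$. For a regular distribution $\nu$ and $y$ in its support, put
$$\beta=\frac1{600n\mathcal L^2},\qquad\Sigma=\frac\beta{50}\Big(Q+\frac{\varepsilon^2}nI\Big),\qquad a_y=\Sigma^{-1/2}(y-m),$$
$$k_y(v)=\big(n+1+\langle a_y-v,\,v-\beta a_y\rangle\big)\exp\big(\beta\langle a_y,v\rangle-\beta^2\|a_y\|^2/2\big).$$
A *probe of $\nu$* makes one query and returns a function $\hat s$ on the support of $\nu$. It takes one of the following branches.

- With probability $1/4$, draw $\mathbf g\sim N(0,I)$ and put $Z=\Sigma^{1/2}\mathbf g$. If $\|Z\|\le\tau$, query $m+Z$ and return $\hat s(y)=4\varphi_0(o)k_y(\mathbf g)$. Otherwise query $m$ and return $0$.
- With probability $\pi_j$, $1\le j\le J$, query $m+r_j\mathbf e$ and return $\hat s(y)=\frac n{\pi_jr_j}\varphi_j(o)\langle\mathbf e,y-m\rangle$.
- With the remaining probability $\pi'\ge1/2$, query $m$ and return $\hat s(y)=\frac1{\pi'}\sum_{j=1}^J\varphi_j(o)$.

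> **Algorithm 3** (for $\varepsilon<n^{-1/2}$). Let $w_1$ be uniform on an $\varepsilon$-net $\mathcal N\subset\mathcal S$ with $\ln|\mathcal N|\le n\mathcal L$. Put $V=C_1\mathcal L^3n^2\varepsilon^{2-q}\sigma^{1-\alpha}$, with $C_1\ge1$ from Lemma 6, and $\mu=\varepsilon\mathcal L/V$. In round $t$:
> 1. While the unassigned points have $w_t$-mass at least $2\varepsilon$, apply Lemma 3 to $w_t$ conditioned on them. This produces cells $Y_1,Y_2,\dots$ and a remainder $Y_0$.
> 2. Draw $i$ with probability $w_t(Y_i)$. If $i\ge1$, probe $w_t(\cdot\mid Y_i)$. Otherwise query any point of $\mathcal S$.
> 3. For $y\in Y_k$ with $k\ge1$, put $\hat s_t(y)=\mathbf 1\{i=k\}\,\hat s(y)/w_t(Y_k)$ and $V_t(y)=V/w_t(Y_k)$. On $Y_0$ put $\hat s_t=-1$ and $V_t=V$.
> 4. Put $h_t=\mathrm{clip}(\mu\hat s_t,1)-\mu^2V_t$ and $w_{t+1}\propto w_te^{-h_t}$.

**Theorem 2.** Fix $\alpha\in(0,1]$ and consider the setting of Section 4.1.

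1. If (4) holds and $T\ge T_\star(\varepsilon)$, then $\mathbb E\mathcal R_T/T\le C\varepsilon\mathcal L$ for Algorithm 2 and $\mathbb E\mathcal R_T/T\le C\varepsilon\mathcal L^3$ for Algorithm 3, each in its range of $\varepsilon$.
2. Let $\mathcal S=\mathbb B$, $\Delta=0$, $\varepsilon\le c$ and $T\le cT_\star(\varepsilon)/\mathcal L^9$. For every learner there is an adversary with $\mathbb E\mathcal R_T/T\ge c\varepsilon/\mathcal L$.
3. For $\mathcal S=\mathbb B$ and $\Delta=0$, the minimax value of $\mathbb E\mathcal R_T/T$ equals, up to factors polylogarithmic in $nT$,
$$\varepsilon_T=\min\Big\{1,\ \Big(\frac{n^2}T\Big)^{\frac1{p+q}},\ \Big(\frac{n^{2+\alpha}}T\Big)^{\frac1{q+1-\alpha}},\ \Big(\frac{n^3}T\Big)^{\frac1q}\Big\}.$$

In particular, for $T\ge n^{3+q}$ the minimax regret is $n^{3\alpha/(1+\alpha)}T^{1/(1+\alpha)}$ up to logarithms.

## 5 Missing proofs of the multi-level clipping section

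### Sphere estimates and convergence of Algorithm 2

**Lemma 4.** Let $1\le j\le J$, or let $j=0$ and $\sigma=\varepsilon$. Put $d_j=\frac n{r_j}\mathbb E[\varphi_j(o)\mathbf e]$, where $o$ is observed at $m+r_j\mathbf e$. Then for $u\in\mathcal S$,
$$\langle d_j,u-m\rangle\le f_j(u)-f_j(m)+10\varepsilon .$$

*Proof.* Since $\varphi_j$ is $1$-Lipschitz, the noise $\delta$ moves $d_j$ by at most $\sqrt n\Delta/r_j\le\varepsilon$. By (1) and Lemma 2(b), $d_j$ is therefore within $3\varepsilon$ of $\mathbb E\nabla f_j(m+r_j\mathbf b)$. As $\|u-m\|\le2$, this costs $6\varepsilon$. In the stated cases $f_j$ is $(2\varepsilon/r_j)$-Lipschitz, so (3) applied to $f_j$ costs another $4\varepsilon$. $\square$

By Lemma 2(c), conditionally on any query,
$$\frac{\mathbb E\varphi_j(o)^2}{\pi_jr_j^2}\le16\varepsilon^{1-q}r_j^{-\alpha},\qquad\text{and}\qquad\sum_{j\ge0}r_j^{-\alpha}\le C\sigma^{-\alpha}.\tag{5}$$

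*Proof of part 1 for Algorithm 2.* Here $\sigma=\varepsilon$. By (5), $\mathbb E_t\|\hat g_t\|^2\le G^2\le C\varepsilon^2T_\star$. Sum Lemma 4 over $j$ with $m=x_t$, and use that $f_{J+1}$ is $2\varepsilon$-Lipschitz:
$$l_t(x_t)-l_t(u)\le\langle\mathbb E_t\hat g_t,x_t-u\rangle+10(J+1)\varepsilon+4\varepsilon.$$
Also $\mathbb E_tl_t(z_t)-l_t(x_t)\le\sum_j\pi_jr_j=(J+1)\varepsilon/4$. Now (2) with $\mathcal D=2$ gives
$$\mathbb E\mathcal R_T/T\le C\varepsilon\mathcal L+6G/\sqrt T\le C\varepsilon\mathcal L.\qquad\square$$

### Gaussian kernel lemmas

Fix a regular $\nu$ and let $Z\sim N(0,\Sigma)$. The definitions give
$$\|a_y\|\le C n\mathcal L^{3/2},\qquad\beta^2\|a_y\|^2\le\frac1{3\mathcal L},\qquad\operatorname{tr}\Sigma\le\beta,\qquad K:=\|\Sigma^{-1/2}\|\le\frac{\sqrt{50n/\beta}}{\varepsilon}.\tag{6}$$
For Lipschitz $F$, put $X_y=m+\beta(y-m)+Z$ and
$$\mathcal KF(y)=\mathbb E\big[F(X_y)+\langle\nabla F(X_y),y-X_y\rangle\big].$$
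Integrate by parts against the density of $N(\beta a_y,I)$ in the variable $v=\Sigma^{-1/2}(x-m)$. This gives the identity in
$$\mathcal KF(y)=\mathbb E\big[F(m+\Sigma^{1/2}\mathbf g)\,k_y(\mathbf g)\big],\qquad(\mathbb E\,k_y(\mathbf g)^4)^{1/4}\le Cn\mathcal L^{3/2}.\tag{7}$$
For the moment bound, the polynomial factor of $k_y$ is $n+1+(1+\beta)\langle a_y,v\rangle-\|v\|^2-\beta\|a_y\|^2$. By (6) its $L^8$ norm is $O(n+\|a_y\|)$, and the exponential factor has bounded $L^8$ norm.

**Lemma 5.** If $F$ is convex and $1$-Lipschitz, then $\mathcal KF(y)\le F(y)$ and $\int\mathcal KF\,d\nu\ge\mathbb EF(m+Z)-C\varepsilon$.

*Proof.* The first claim is convexity. Put $\bar F(x)=\mathbb EF(x+Z)$, $H=\nabla^2\bar F$ and $y'=y-m$. Gaussian integration by parts gives $0\preceq H\preceq KI$ and
$$\mathcal KF(y)=\bar F(m+\beta y')+(1-\beta)\langle\nabla\bar F(m+\beta y'),y'\rangle-\operatorname{tr}\big(\Sigma H(m+\beta y')\big).\tag{8}$$

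We first compare nearby Hessians. For a unit vector $v$, the function $\kappa(x)=v^\top H(x)v$ is the Gaussian convolution of the non-negative measure $\partial_v^2F$. Hence $s\mapsto\kappa(x+sh)\exp(s^2\|h\|^2_{\Sigma^{-1}}/2)$ is log-convex. Suppose $\|h\|^2_{\Sigma^{-1}}\le1/N$ with $N=3\mathcal L$. Interpolating between $s=0$ and $s=N$ gives
$$\kappa(x+h)\le e^{1/2}\kappa(x)^{1-1/N}K^{1/N}=e^{3/2}\kappa(x)^{1-1/N}(Ke^{-N})^{1/N}\le5\big(\kappa(x)+Ke^{-N}\big).$$
We have $Ke^{-N}\le C\varepsilon$. By (6), it follows that $H(x')\preceq5H(x)+C\varepsilon I$ for any $x,x'$ on the segment $[m,m+\beta y']$.

Now average (8) over $\nu$. The first term is at least $\bar F(m)$ by Jensen's inequality. Since $\int y'\,d\nu=0$, the second equals
$$(1-\beta)\int\!\!\int_0^\beta y'^\top H(m+sy')\,y'\,ds\,d\nu\ \ge\ \frac\beta{10}\operatorname{tr}(QH(m))-C\varepsilon.$$
The subtracted term is at most
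$$5\operatorname{tr}(\Sigma H(m))+C\varepsilon\le\frac\beta{10}\operatorname{tr}(QH(m))+\frac{\beta\varepsilon^2K}{10}+C\varepsilon.$$
Finally, $\beta\varepsilon^2K\le\varepsilon$. $\square$

**Lemma 6.** There is $C_1$ such that a probe of $\nu$, with query $z$, satisfies the following for all $y$ in the support:
$$\mathbb E\hat s(y)\le l(y)+C\varepsilon\mathcal L^{3/2},\qquad\int\mathbb E\hat s\,d\nu\ge\mathbb E\,l(z)-C\varepsilon\mathcal L^{3/2},\qquad\mathbb E\hat s(y)^2\le V.$$

*Proof.* *Gaussian branch.* Jensen's inequality over the eigenvalues of $\Sigma$ gives $\mathbb E\exp(\|Z\|^2/(4\operatorname{tr}\Sigma))\le\sqrt2$. Hence $\mathbb P(\|Z\|>\tau)\le2e^{-150\mathcal L^2}$. Also $|g_0(m+Z)|\le1+\|Z\|$ and $\Delta\le\varepsilon/n$. By (7), this branch contributes $\mathcal Kg_0(y)+O(\varepsilon\mathcal L^{3/2})$ to $\mathbb E\hat s(y)$.

Put $R=\|X_y-m\|$. Then $\mathbb ER^2\le4\beta^2+\beta\le\sigma^2$, so Lemma 2(b) gives
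$$|\mathcal K(g_0-f_0)(y)-(g_0-f_0)(m)|\le\varepsilon\,\mathbb E\big[(2R/\sigma)^\alpha(2+2R)\big]\le C\varepsilon.$$

*All branches together.* The branch at the centre contributes $\sum_{j=1}^Jg_j(m)+O(\Delta)$. Moreover,
$$\Big|\sum_{j=0}^Jg_j(m)-l(m)\Big|\le\mathbb E\big[|l(m,\xi)|\,\mathbf 1\{|l(m,\xi)|>\lambda_J\}\big]\le\lambda_J^{-\alpha}\le2\varepsilon.$$
Therefore
$$\mathbb E\hat s(y)=l(m)+\mathcal Kf_0(y)-f_0(m)+\sum_{j=1}^J\langle d_j,y-m\rangle+O(\varepsilon\mathcal L^{3/2}).\tag{9}$$
Lemmas 2(a), 4 and 5 now give the first claim.

*Cost of the query.* Put $b=\mathbb Ef_0(m+Z)-f_0(m)\ge0$. The linear terms of (9) average to zero under $\nu$, so Lemma 5 gives $\int\mathbb E\hat s\,d\nu\ge l(m)+b-C\varepsilon\mathcal L^{3/2}$.

Compared with querying $m$, the Gaussian branch raises the mean of $f_0$ by at most $b$, because $f_0$ is convex and the event $\|Z\|\le\tau$ is symmetric. It raises $\sum_{j\ge1}f_j$ by at most $\sum_{j\ge1}2\varepsilon\tau/r_j\le2\varepsilon$. The sphere branches cost at most $\sum_j\pi_jr_j=J\varepsilon/4$. This proves the second claim.

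*Second moment.* By Lemma 2(c) and (7), the Gaussian branch contributes at most $Cn^2\mathcal L^3\varepsilon^{2-q}\sigma^{1-\alpha}$. The centre contributes at most $8\varepsilon^{2-q}$, since $|\sum_{j=1}^J\varphi_j(o)|\le\min\{|o|,2\lambda_J\}$. Sphere branches occur only when $\sigma=1/(n\varepsilon)$. By (1) and (5), they then contribute at most
$$Cn\varepsilon^{1-q}\sigma^{-\alpha}=Cn^2\varepsilon^{2-q}\sigma^{1-\alpha}.\qquad\square$$

### Convergence of Algorithm 3

Each cell has mass at least $\varepsilon$, there are at most $\log_2(1/\varepsilon)$ cells, and $w_t(Y_0)<2\varepsilon$. Put $s_t=\mathbb E_t\hat s_t$. Lemma 6 and $|l_t|\le1$ give
$$s_t\le l_t+C\varepsilon\mathcal L^{3/2},\qquad\langle w_t,s_t\rangle\ge\mathbb E_tl_t(z_t)-C\varepsilon\mathcal L^{3/2}.\tag{10}$$
We also have $\mathbb E_t\hat s_t^2\le V_t$, $\ \mu^2V_t\le1$ and $\langle w_t,V_t\rangle\le C\mathcal LV$.

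The inequality $e^{\mathrm{clip}(v,1)}\le1+v+v^2$ holds for all real $v$. It implies
$$\mathbb E_te^{h_t-\mu s_t}\le1,\qquad\mathbb E_te^{-h_t}\le e^{-\mu s_t+2\mu^2V_t}\le1-\mu s_t+C\mu^2V_t,$$
where the last step uses $s_t^2\le V_t$. The first bound yields
$$\mathbb E\max_y\sum_t\big(h_t(y)-\mu s_t(y)\big)\le\ln|\mathcal N|.$$
Telescoping the weights gives
$$\sum_t\ln\langle w_t,e^{-h_t}\rangle\ge-\ln|\mathcal N|-\min_y\sum_th_t(y).$$
Apply Jensen's inequality and the second bound to the left side. We obtain
$$\mathbb E\Big[\sum_t\langle w_t,s_t\rangle-\min_y\sum_ts_t(y)\Big]\le\frac{2\ln|\mathcal N|}\mu+C\mu\mathcal LVT.$$
Restricting the competitor to $\mathcal N$ costs at most $\varepsilon T$. By (10) and $nV=C_1\mathcal L^3\varepsilon^2T_\star$,
$$\frac1T\mathbb E\mathcal R_T\le C\varepsilon\mathcal L^2+\frac{2nV}{\varepsilon T}\le C\varepsilon\mathcal L^3.$$
This completes part 1. $\square$

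### A convex random function with a hidden slope

**Lemma 7.** There are constants $K_0\ge4$ and $c$ with the following property. Suppose $\varepsilon\le c$, $\ 0<\theta\le c/\mathcal L$ and $\max\{K_0\varepsilon,\theta\}\le\sigma_1\le1$. Then there is a random convex function $\Psi(r,u)$ on $[0,2]\times[-2,2]$, non-decreasing in $r$, such that:

(a) its supremum norm and its Lipschitz constant have $p$-th moments at most $C\mathcal L$;

(b) for some $c_0\in[1/6,1/2]$, all $r\le\sigma_1$ and all $u$,
$$|\mathbb E\Psi(r,u)-\mathbb E\Psi(0,0)+c_0\varepsilon u|\le\varepsilon/100;$$

(c) if $|u|\le\theta r$, the laws of the two values satisfy
$$\mathrm{KL}\big(\Psi(r,u)\,\|\,\Psi(r,0)\big)\le C\varepsilon^q\theta^2\sigma_1^{\alpha-1}\min\{r,\sigma_1\}^2.$$

*Proof.* *Construction.* Let $F:\mathbb R\to(0,\infty)$ be the inverse of the increasing concave map $v\mapsto v-v^{-\alpha}$. It is convex, with $F(0)=1$, $F'(0)=1/p$ and $0<F'<1$. Let $\tilde F$ equal $F$ on $[-\theta,\theta]$ and continue along the tangent lines outside. For small $\theta$ and all $v$,
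$$\tilde F'(v)=1/p+O(\theta),\qquad0<\tilde F(v)-v\tilde F'(v)\le1.\tag{11}$$

Fix a smooth non-decreasing function $\gamma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\omega_0=\varepsilon^q=\Lambda^{-p}=\varepsilon/\Lambda$. Draw $\omega\in[\omega_0,1]$ with density $\gamma(\omega/\omega_0)/\Gamma$, where $\Gamma\in[1/2,1]$ is the normalizer. Draw an independent uniform sign $s$. Define
$$h_+=\max\{r,\sigma_1\},\qquad h_-=\max\{r,2\sigma_1\},\qquad\Phi(r,u)=\omega^{-1/p}\,h_s\,\tilde F\Big(\frac{s\varepsilon\omega^{-1/q}u}{h_s}\Big).$$
Let $\Phi'=\max\{\Phi,2h_-\}$ if $\omega>1/64$, and $\Phi'=\Phi$ otherwise. With probability $1/2$ let $\Psi=\Phi'$. Otherwise let $\Psi$ be a random constant with density proportional to $v^{-1-p}$ on $[1,4\Lambda]$.

As a function of $(h_s,u)$, $\Phi$ is the perspective of a convex function. By (11) it increases in $h_s$. Hence $\Psi$ is convex and non-decreasing in $r$.

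*Part (a).* Both partial derivatives of $\Phi$ are at most $\omega^{-1/p}$ in absolute value, because $\varepsilon\omega^{-1/q}\le1$. Also $\Phi(0,0)\le2\omega^{-1/p}$ and $\mathbb E\omega^{-1}\le C\mathcal L$. The random constant has $p$-th moment at most $C\ln(4\Lambda)\le C\mathcal L$.

*Part (b).* For $r\le\sigma_1$ we have $\Phi=A+d$, where
$$A=\omega^{-1/p}h_s=\Phi(0,0),\qquad d=\frac{s\varepsilon u}\omega\Big(\frac1p+O(\theta)\Big).$$
We claim that
$$\Phi'(r,u)-\Phi'(0,0)=d\,\mathbf 1\{A>4\sigma_1\}+O(\varepsilon)\,\mathbf 1\{|A-4\sigma_1|\le128\varepsilon\}.$$
If $\omega\le1/64$, then $A\ge8\sigma_1$ and no maximum is taken, so there is no error term. Otherwise $|d|\le128\varepsilon$, and the claim follows from the definition of the maximum.

The last event has probability $O(\varepsilon/\sigma_1)$, since $|\partial A/\partial\omega|\ge\sigma_1/p$. The condition $A>4\sigma_1$ reads $\omega<4^{-p}$ for $s=+$ and $\omega<2^{-p}$ for $s=-$. Consequently,
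$$\mathbb E\Psi(r,u)-\mathbb E\Psi(0,0)=-\frac{\varepsilon u}{4p\Gamma}\int_{4^{-p}}^{2^{-p}}\frac{d\omega}\omega+O\big(\varepsilon\theta\mathcal L+\varepsilon/K_0\big).$$
For small $c$ and large $K_0$ this is (b), with $c_0=\ln2/(4\Gamma)$.

*Part (c).* If $|u|\le\theta r$, the argument of $\tilde F$ lies in $[-\theta,\theta]$. So $\Phi$ is the unique positive root $v$ of $h_s^pv^{-\alpha}+s\varepsilon u=\omega v$, and for $v>0$,
$$\Phi>v\iff\omega<N_s(v):=(h_s/v)^p+s\varepsilon u/v.$$
For $\omega\le1/64$ we have $\Phi\ge\omega^{-1/p}h_s/2\ge2h_-$. Thus $\Phi'=\max\{\Phi,2h_-\}$ for every $\omega$.

It follows that $\mathbb P(\Phi'>v)=1$ for $v<2h_-$. For $v\ge2h_-$ we have $N_s(v)\le1$. Write
$$v=\Lambda h_-w,\qquad\vartheta=u/h_-,\qquad\varrho_s=h_s/h_-\in[1/2,1],\qquad\bar\gamma(x)=\int_{-\infty}^x\gamma.$$
Then $|\vartheta|\le\theta\le1/4$ and
$$\mathbb P(\Phi'>v)=\frac{\omega_0}{2\Gamma}\sum_{s=\pm}\bar\gamma\Big(\Big(\frac{\varrho_s}w\Big)^p+\frac{s\vartheta}w\Big).\tag{12}$$

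For $w\le1/8$ both arguments are at least $2$, where $\bar\gamma$ is affine, so the dependence on $u$ cancels exactly. For $w\ge2$ both arguments are at most $1$ and (12) vanishes. The laws at $(r,u)$ and $(r,0)$ therefore agree outside $w\in[1/8,2]$. This interval lies above $v=2h_-$ because $\Lambda>16$.

On this interval the sum in (12) is a smooth function of $(w,\vartheta)$ with bounded derivatives. The two densities of $w$ thus differ by at most $C\omega_0|\vartheta|$. If $r\ge2\sigma_1$, then $\varrho_+=\varrho_-$ and the sum is even in $\vartheta$, so they differ by at most $C\omega_0\vartheta^2$.

The interval corresponds to values $v\in[1,4\Lambda]$, because $\Lambda\sigma_1\ge4$ and $h_-\le2$. On it, the random constant gives $w$ a density of at least $c\,\omega_0h_-^{-p}$. We now bound KL by the $\chi^2$-divergence.

- If $r\le2\sigma_1$, the bound is $C\omega_0h_-^p\vartheta^2\le C\omega_0\theta^2\sigma_1^{p-2}r^2$.
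- If $r\ge2\sigma_1$, the bound is $C\omega_0\theta^4\le C\omega_0\theta^2\sigma_1^p$.

Both give (c). $\square$

### Proof of the lower bound

*Small dimension.* Let $n\le C_2\mathcal L^3$, where $C_2$ is fixed below. Then $T_\star\le C\mathcal L^9\varepsilon^{-q}$, so we may assume $T\le\varepsilon^{-q}/4$. Draw a uniform sign $s$ once. In each round, let the loss be $s\Lambda x_1/2$ with probability $\varepsilon^q$ and zero otherwise. The assumptions hold, and the mean loss is $s\varepsilon x_1/2$.

Before any given round, with probability at least $3/4$, all realized losses have been zero. On this event the query is independent of $s$. The expected regret per round is therefore at least $\varepsilon/2-\varepsilon/4$.

*Parameters for large dimension.* Let $n>C_2\mathcal L^3$ and put
$$\eta=\Big(\frac\varepsilon n\Big)^{2q+6},\qquad\theta^2=\frac{8(2+\ln(1/\eta))}n,\qquad\tau_1=\max\{K_0\varepsilon,\theta\},\qquad\sigma_1=\min\Big\{1,\frac{\tau_1^2}\varepsilon\Big\}.$$
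For large $C_2$ and small $\varepsilon$, we have $\tau_1\le\sigma_1$ and Lemma 7 applies. Set $\iota=\varepsilon^q\theta^2\tau_1^2\sigma_1^{\alpha-1}$. From $1/n\le\theta^2\le C\mathcal L/n$, $\ \tau_1^2\le C\mathcal L\tau^2$ and $\sigma_1\ge\sigma$, we get
$$\iota\ge\varepsilon^q/n^2,\qquad n/\iota\ge cT_\star/\mathcal L^2.\tag{13}$$

*The adversary.* Draw $y$ uniformly from $\{\pm n^{-1/2}\}^n$. By conditioning on its random seed, we may take the learner to be deterministic. The history consists of the queries, the observations and some announced bits. The adversary keeps a subspace $U$, initially $\{0\}$. Before each round it repeats the following step for as long as possible.

> Pick a unit vector $v\perp U$ for which the event $|\langle v,y\rangle|>\theta$ has posterior probability greater than $\eta$, given the history. Announce whether the event holds. If it does, add $v$ to $U$.

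The loop ends, because each step either enlarges $U$ or shrinks the finite posterior support. For each $U$ there are finitely many such events, so $v$ can be chosen by a fixed measurable rule that depends only on the history.

Let $P$ be the projection onto $U^\perp$ after the loop. Define
$$\mathsf r(x)=\max\{\langle a,x\rangle:\ a\perp U,\ \|a\|\le1,\ |\langle a,y\rangle|\le\theta\},\qquad\mathsf u(x)=\langle Py,x\rangle.$$
With a fresh copy of $\Psi$, the loss of the round is
$$l(x,\xi)=(\mathsf r(x)-\tau_1)_++\Psi(\mathsf r(x),\mathsf u(x)).$$
The function $\mathsf r$ is a $1$-Lipschitz seminorm, so this loss is convex. By Lemma 7(a), it satisfies Assumptions 2 and 3 on $2\mathbb B$ after division by $C\mathcal L$. We analyse the undivided loss.

*Regret in one round.* Put $R_t=\|Pz_t\|$ and let $E_t$ be the event $|\mathsf u(z_t)|\le\theta R_t$. Because the loop has ended, $E_t$ has posterior probability at least $1-\eta$. On $E_t$ we have $\mathsf r(z_t)=R_t$. At the competitor, $\mathsf r(y)\le\theta\le\tau_1$ and $\mathsf u(y)=\|Py\|^2$. Monotonicity in $r$ and Lemma 7(b) give
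$$\mathbb E[l_t(z_t)-l_t(y)]\ge(1-\eta)\,\mathbb E(R_t-\tau_1)_++\frac\varepsilon6\,\mathbb E\|Py\|^2-\varepsilon\Big(\frac1{50}+\theta+\eta\Big).$$
Let $\Pi$ be the projection onto the final $U$, and put
$$W=\mathbb E\|\Pi y\|^2,\qquad S=\sum_t\mathbb E\big[\varepsilon+(R_t-\tau_1)_+\big]\ge\varepsilon T.$$
Since $\|Py\|^2\ge1-\|\Pi y\|^2$ and $\theta+\eta\le1/50$,
$$\mathbb E\mathcal R_T\ge S/8-\varepsilon TW/6.\tag{14}$$

*Information in the observations.* Condition on the history before $o_t$. Revealing whether $E_t$ holds gives at most $2\sqrt\eta$ nats. Revealing all of $y$ when it fails gives at most $\eta n$ more. On $E_t$ we compare with the law of $(R_t-\tau_1)_++\Psi(R_t,0)$, which does not depend on $y$. By Lemma 7(c), the conditional mutual information between $y$ and $o_t$ is at most
$$3n\sqrt\eta+C\varepsilon^q\theta^2\sigma_1^{\alpha-1}\min\{R_t,\sigma_1\}^2.$$
By (13), $n\sqrt\eta\le\iota$. Moreover,
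$$\min\{R_t,\sigma_1\}^2\le4\tau_1^2+2\sigma_1(R_t-\tau_1)_+\le\frac{4\tau_1^2}\varepsilon\big(\varepsilon+(R_t-\tau_1)_+\big).$$
Hence all the observations together contribute at most $C\iota S/\varepsilon$.

*Information in the announcements.* A bit with success probability $s>\eta$ has entropy at most $s\ln(e/\eta)$. Let $k$ be the final dimension of $U$, which is the number of successes. By the chain rule, the mutual information $\mathcal I$ between $y$ and the whole history satisfies
$$\mathcal I\le C\iota S/\varepsilon+\ln(e/\eta)\,\mathbb Ek.$$
The added vectors are orthonormal and each has $|\langle v,y\rangle|>\theta$. Hence $\theta^2\,\mathbb Ek\le W$.

*Information needed to find $U$.* Fix a $k$-dimensional subspace, with projection $\Pi$, and let $\mathbf g$ be a standard Gaussian vector in it. Under the prior,
$$\mathbb Ee^{n\|\Pi y\|^2/4}=\mathbb Ee^{\sqrt{n/2}\,\langle\mathbf g,y\rangle}\le\mathbb Ee^{\|\mathbf g\|^2/4}=2^{k/2}.$$
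The Donsker–Varadhan inequality therefore gives $\mathcal I\ge nW/4-\mathbb Ek$.

Combining the two bounds on $\mathcal I$,
$$\frac{nW}4\le\frac{C\iota S}\varepsilon+\frac{(2+\ln(1/\eta))\,W}{\theta^2}=\frac{C\iota S}\varepsilon+\frac{nW}8.$$
Thus $W\le C\iota S/(n\varepsilon)$, and (14) becomes
$$\mathbb E\mathcal R_T\ge S\Big(\frac18-\frac{CT\iota}n\Big).$$
By (13), this is at least $\varepsilon T/16$ whenever $T\le cT_\star/\mathcal L^2$. Dividing the losses by $C\mathcal L$ and fixing the worst $y$ proves part 2.

*Part 3.* If $\varepsilon_T\le1/2$, then $T_\star(\varepsilon_T)=T$ and part 1 applies, with $\mathcal L\le\ln(4nT)$. Otherwise use $\mathcal R_T\le2T$.

For the lower bound, each of the three powers of $1/\varepsilon$ in $T_\star$ is at least $2$. Hence $T_\star(\varepsilon_T/A)\ge A^2T$ for $A\ge2$. Apply part 2 at $\varepsilon=\varepsilon_T/A$ with $A=C\ln^5(4nT)$. $\square$
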